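\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\Cc}{\mathcal{C}}\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Fc}{\mathcal{F}}\newcommand{\Jc}{\mathcal{J}}
\newcommand{\Nc}{\mathcal{N}}\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\Tc}{\mathcal{T}}\newcommand{\Uc}{\mathcal{U}}
\newcommand{\av}{\mathbf{a}}\newcommand{\bv}{\mathbf{b}}
\newcommand{\cv}{\mathbf{c}}\newcommand{\ev}{\mathbf{e}}
\newcommand{\gv}{\mathbf{g}}\newcommand{\hv}{\mathbf{h}}
\newcommand{\ov}{\mathbf{o}}\newcommand{\uv}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}\newcommand{\wv}{\mathbf{w}}
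\newcommand{\xv}{\mathbf{x}}\newcommand{\yv}{\mathbf{y}}
\newcommand{\zv}{\mathbf{z}}\newcommand{\xvh}{\hat{\mathbf{x}}}
\newcommand{\one}{\mathbf{1}_n}

\title{Compressed sensing under speckle noise\\ with dark pixels and heavy tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A compressible signal is to be recovered from Gaussian measurements of its speckled version. The known error bounds for general signal classes require Gaussian speckle and pixels bounded away from zero, and their constants depend on the dynamic range. This paper removes both requirements. For independent speckle of unknown distribution with a moment of order $p\in(2,4]$, the minimax mean square error is determined up to absolute constants. The formula holds jointly in the number of measurements, the ambient dimension, the rate and distortion of the compression code, the additive noise level, the moment bound, and the dynamic range, which may be infinite. It contains the known single-look minimax rate as a special case. It also shows that the square root in the bound of Zhou, Jalali and Maleki, which can be removed at a fixed dynamic range, is unavoidable once pixels may be dark. Maximum likelihood does not attain the new bound, and we use a tournament of robust tests between codewords instead.
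\end{abstract}

\section{Introduction}

\subsection{Problem statement}
In a coherent imaging system, each pixel of the scene is multiplied by a random factor, called speckle, before it is measured. A signal $\xv_o\in[x_{\min},x_{\max}]^n$ thus produces
\begin{equation}\label{eq:model}
\yv=AX_o\wv+\zv,\qquad X_o=\diag(\xv_o),
\end{equation}
where $A\in\R^{m\times n}$ is known and has i.i.d.\ $\Nc(0,1)$ entries, $\wv$ is the speckle, and $\zv\sim\Nc(0,\sigma_z^2I_m)$.

Zhou, Jalali and Maleki \cite{ZJM} studied this model for signals that admit a compression code of rate $r$ and distortion $\delta$. For Gaussian speckle, $\sigma_z=0$ and $m<n/4$, their main theorem bounds the error of maximum likelihood (ML) over the codebook by
\begin{equation}\label{eq:zjm}
\frac1n\|\xvh-\xv_o\|^2\le\rho_1\sqrt{\frac{(1+\epsilon)nr}{m}}+\rho_2x_{\max}^2\delta .
\end{equation}
The factors $\rho_1$ and $\rho_2$ grow like $\alpha^{12}$ and $\alpha^{18}$ in the dynamic range $\alpha=x_{\max}/x_{\min}$. (The bound is to be read with $m$ proportional to $n$; see the account in \cite{CJMMJ} of a later correction.) Real scenes contain shadows, for which $\alpha$ is very large or infinite, and radar clutter is often heavy-tailed \cite{Frery}. This leads to three questions.
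\begin{enumerate}
\item How does the best possible error depend on $\alpha$, and what remains when $x_{\min}=0$?
\item Must the speckle be Gaussian, or even have a known distribution?
\item When is the square root in \eqref{eq:zjm} necessary, and what happens as $m$ approaches $n$? Both points were raised in \cite{ZJM}.
\end{enumerate}

We answer all three with matching upper and lower bounds. For example, let $\sigma_z=0$ and $m\le n$, and let the speckle have a bounded $p$-th moment, $2<p\le4$. Then the minimax error is of order
\begin{equation}\label{eq:intro}
\delta+x_{\max}^2\Big[r^{2-4/p}+\min\Big\{\Big(1-\frac mn\Big)^{3/2}\frac nm\sqrt r,\ \ \alpha^2\Big(\frac nm-1\Big)^2r\Big\}\Big],
\end{equation}
capped at $(x_{\max}-x_{\min})^2$. The general result covers every $m$ and every $\sigma_z$.

\subsection{Related work}
The use of compression codes as signal models in compressed sensing goes back to \cite{JM}. For speckle, the rate in \eqref{eq:zjm} has been improved for classes with $d$ effective parameters. We quote the results for a single look. Chen, Jana, Metzler, Maleki and Jalali \cite{CJMMJ} bounded the ML error by $O(nd\log n/m^2+\sqrt{d\log n}/m)$ when $\sigma_z=0$. The closest work to ours is that of Xing, Jana and Maleki \cite{XJM}, who proved the upper bound
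\begin{equation}\label{eq:xjm}
O_{x_{\min},x_{\max}}\Big(\frac{\max\{\sigma_z^4,m^2,n^2\}\,d\log n}{m^2n}\Big)
\end{equation}
and a matching lower bound under mild growth conditions. Chen, Yang, Liu, Jalali and Maleki \cite{CYLJM} reached \eqref{eq:xjm} by preconditioned gradient descent for sufficiently tall or sufficiently fat matrices. Despeckling without a measurement matrix is treated in \cite{MXM,Jana}.

The bounds just quoted assume Gaussian speckle and treat $x_{\min}>0$ as a constant. Zero pixels do appear in \cite{XJM}, but only for exactly sparse signals whose nonzero entries exceed $x_{\min}$. Our upper bound implies \eqref{eq:xjm} and needs neither assumption. On the other hand, \cite{CJMMJ,XJM,CYLJM} also cover several looks, whereas we keep the single look of \cite{ZJM}. Our decoder, like ML over a codebook, is an exhaustive search.

Several of our tools come from elsewhere. The tournament is Birg\'e's T-estimator \cite{Birge}, and tournaments are used against heavy tails in \cite{LM}. The truncated statistic follows Catoni \cite{Catoni}. Lemma~\ref{lem:outlier} is the instance-optimality argument of \cite{CDD}. The principle that undersampling acts like additive noise is stated in \cite{DJMM}, and a coupling by rotational invariance similar to that of Lemma~\ref{lem:fat} is used for quantization in \cite{KR}. The lower bounds use Assouad's method \cite{Tsybakov} and, for heavy tails, a two-point construction of the kind found in \cite{DLLO}. The step specific to this paper is to let each pair of codewords decide, through its own dark pixels, how the measurements are inverted.

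\subsection{Notations and definitions}
We write $\|\cdot\|$ for the Euclidean norm, $[n]=\{1,\dots,n\}$, $t_+=\max\{t,0\}$, $\one$ for the all-ones vector, and $G^\dagger$ for the pseudo-inverse of $G$. For $\Jc\subset[n]$, $\xv_\Jc$ and $A_\Jc$ consist of the entries and columns indexed by $\Jc$. A standard Gaussian vector or matrix has i.i.d.\ $\Nc(0,1)$ entries. The letters $C$ and $c$ denote positive \emph{absolute} constants, whose values may change from line to line.

\subsection{Paper organization}
Section~\ref{sec:example} shows why ML has to be replaced and explains the form of \eqref{eq:intro}. Section~\ref{sec:signals} fixes the signal and noise models. Section~\ref{sec:main} presents the decoder and the theorems, which are proved in Section~\ref{sec:proofs}. Section~\ref{sec:conc} lists what remains open.

\section{An illustrative example}\label{sec:example}
Let $\sigma_z=0$, $m\le n$ and $\wv\sim\Nc(0,I_n)$. Take $\xv_o=\epsilon\one$ and the codebook $\{\epsilon^2\one,\one\}$, so that $nr=1$ and $\delta\le\epsilon^2$. Up to a term that does not depend on $s$, the ML cost of $s\one$ is
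\[
m\log s^2+\epsilon^2Y/s^2,\qquad Y\sim\chi^2_m .
\]
As $\epsilon\to0$, this tends to $+\infty$ for $s=\epsilon^2$ and to $0$ for $s=1$. ML therefore returns $\one$, and its error tends to $1$ however large $m$ and $n$ are. No analysis of ML over an arbitrary codebook can give a vanishing bound that is uniform in $\alpha$.

The next calculation is heuristic and is not used in the proofs. Let $x_{\max}=1$. Back-projection turns $\yv$ into roughly $u_i=x_{o,i}w_i+\sqrt\nu\,h_i$, with $h_i\sim\Nc(0,1)$ and $\nu=(n-m)/m$. Suppose that a fraction $\rho$ of the pixels is dark, and that the code divides these pixels into $nr$ blocks. Averaging $u_i^2$ over a block gives its intensity to within $\epsilon=\nu\sqrt{r/\rho}$. The squared amplitude error on these pixels is about $\min\{\epsilon,\epsilon^2/x_{\min}^2\}$, so they contribute $\min\{\nu\sqrt{\rho r},\alpha^2\nu^2r\}$ to the mean square error.

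One might expect $\rho\approx1$ to be the worst case. But the noise $\sqrt\nu\,h_i$ is leakage from the bright pixels. If many more than $n-m$ pixels are dark, then there are fewer bright pixels than measurements, and the bright ones can be solved for. The worst case is thus $\rho\approx1-m/n$, which explains the exponent $3/2$ in \eqref{eq:intro}. An optimal decoder has to use this effect without knowing which pixels are dark.

\section{Structured signals and speckle}\label{sec:signals}
Fix $0\le x_{\min}<x_{\max}$. A class $\Qc\subset[x_{\min},x_{\max}]^n$ has a code of rate $r$ and distortion $\delta$ if there is a codebook $\Cc$ with $|\Cc|\le2^{nr}$ and
\[
\sup_{\xv\in\Qc}\min_{\cv\in\Cc}\frac1n\|\xv-\cv\|^2\le\delta .
\]
Clipping the codewords does not increase the distortion, so we assume $\Cc\subset[x_{\min},x_{\max}]^n$. More generally, we allow any finite codebook in this box with description lengths
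\begin{equation}\label{eq:kraft}
\ell(\cv)\ge1,\qquad\sum_{\cv\in\Cc}2^{-\ell(\cv)}\le1 .
\end{equation}
A code of fixed rate $r\ge1/n$ corresponds to $\ell(\cv)=nr$.

Throughout, $A$, $\wv$ and $\zv$ are independent. The entries of $\wv$ are independent and satisfy
\begin{equation}\label{eq:moments}
\E w_i^2=\sigma_w^2,\qquad(\E|w_i|^p)^{4/p}\le\kappa\sigma_w^4,
\end{equation}
where $\sigma_w>0$, $2<p\le4$ and $\kappa\ge1$. They need not be centered or identically distributed. Gaussian speckle satisfies \eqref{eq:moments} with $p=4$ and $\kappa=3$. The decoder knows $x_{\min},x_{\max},\sigma_w,\sigma_z,p$ and $\kappa$, but not the distribution of $\wv$.

\section{Compressed sensing with dark pixels and heavy tails}\label{sec:main}

\subsection{The recovery method}
Let $\sigma=\sigma_z/(\sigma_wx_{\max})$. With the convention $0/0=0$, define
\begin{equation}\label{eq:rhonu}
\rho=\min\Big\{1,\ \Big|1-\frac mn\Big|+\frac{\sigma}{\sqrt n}\Big\},\qquad
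\nu=\frac{(n-m)_++\sigma^2/\rho}{m},
\end{equation}
and
\begin{equation}\label{eq:psi}
\Psi(r)=\kappa\,r^{2-4/p}+\min\big\{\nu\sqrt{\rho r},\ \alpha^2\nu^2r\big\}.
\end{equation}
If $x_{\min}=0$, the second entry of the minimum is omitted. The decoder is assembled from the following tests, which are constructed in Section~\ref{ssec:pair}.

\begin{proposition}\label{prop:pair}
There is an absolute constant $C_0$ with the following property. Let $\cv,\cv'\in[x_{\min},x_{\max}]^n$, and let $k\ge1$ be an integer such that
\begin{equation}\label{eq:sep}
\|\cv-\cv'\|^2\ge C_0\,n\,x_{\max}^2\Psi(k/n).
\end{equation}
Then there is a randomized test, based on $(A,\yv)$, that selects either $\cv$ or $\cv'$. If one of the two is within distance $\|\cv-\cv'\|/30$ of $\xv_o$, then it is selected with probability at least $1-Ce^{-k}$.
\end{proposition}

For each pair of distinct codewords, let $k(\cv,\cv')$ be the largest integer $k\ge0$ that satisfies \eqref{eq:sep}. If $k(\cv,\cv')\ge2\ell(\cv)+2\ell(\cv')$, the winner of the pair is chosen by the test with this $k$. Otherwise the codeword with the shorter description wins, with ties broken in a fixed order. The estimate is
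\begin{equation}\label{eq:decoder}
\xvh\in\arg\min_{\cv\in\Cc}R(\cv),\qquad R(\cv)=\max\{\|\cv-\cv'\|:\ \cv'\text{ beats }\cv\},
\end{equation}
where $R(\cv)=0$ if no codeword beats $\cv$.

\subsection{Main theoretical results}

\begin{theorem}\label{thm:upper}
Let $m,n\ge1$ and $\sigma_z\ge0$, and assume \eqref{eq:kraft} and \eqref{eq:moments}. For every $\xv_o\in[x_{\min},x_{\max}]^n$ and $t\ge0$, with probability at least $1-Ce^{-t}$,
\begin{equation}\label{eq:upper}
\frac1n\|\xvh-\xv_o\|^2\le C\min_{\cv\in\Cc}\Big\{\frac1n\|\xv_o-\cv\|^2+x_{\max}^2\Psi\Big(\frac{\ell(\cv)+t}{n}\Big)\Big\}.
\end{equation}
In particular, if $\Cc$ is a code of rate $r\ge1/n$ and distortion $\delta$ for $\Qc$, then for every $\xv_o\in\Qc$,
\begin{equation}\label{eq:upperE}
\frac1n\E\|\xvh-\xv_o\|^2\le C\big(\delta+x_{\max}^2\Psi(r)\big).
\end{equation}
\end{theorem}

No term of this bound can be improved. Define
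\[
\mathfrak M(r,\delta)=\sup_{\Qc}\ \inf_{\xvh}\ \sup_{\xv_o\in\Qc,\ \mathrm{law}(\wv)}\frac1n\E\|\xvh-\xv_o\|^2 .
\]
Here $\Qc$ ranges over the subsets of $[x_{\min},x_{\max}]^n$ that have a code of rate $r$ and distortion $\delta$. The infimum is over all randomized estimators, and the law of $\wv$ ranges over the product distributions that satisfy \eqref{eq:moments}.

\begin{theorem}\label{thm:minimax}
For all $m,n\ge1$, $\sigma_z\ge0$, $0\le x_{\min}<x_{\max}$, $2<p\le4$, $\kappa\ge3$, $r\ge1/n$ and $\delta\ge0$,
\[
c\le\frac{\mathfrak M(r,\delta)}{\min\{(x_{\max}-x_{\min})^2,\ \delta+x_{\max}^2\Psi(r)\}}\le C .
\]
If the speckle is known to be i.i.d.\ $\Nc(0,\sigma_w^2)$, the same holds with $p=4$ and $\kappa=3$.
\end{theorem}

\begin{remark}[Earlier bounds]
For Gaussian speckle, $\Psi(r)\le(3+\alpha^2\nu^2)r$, and $\nu\le(2n+\sigma^2)/m$. Taking a sufficiently fine net as the codebook, with $nr=O(d\log n)$, recovers \eqref{eq:xjm}. In the setting of \eqref{eq:zjm}, with $m/n$ fixed, the error is of order $\delta+x_{\max}^2\min\{\sqrt r,\alpha^2r\}$. Both $\alpha^{12}$ and $\alpha^{18}$ are therefore replaced by $1$.
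\end{remark}

\begin{remark}[The square root]
By \cite{CJMMJ,XJM}, the square root in \eqref{eq:zjm} can be removed when $\alpha$ is fixed. Theorem~\ref{thm:minimax} shows that, for fixed $m/n<1$ and $\sigma_z=0$, it gives the true order once $\alpha$ is at least of order $r^{-1/4}$.
\end{remark}

\begin{remark}[Nearly square matrices]
Let $x_{\min}=0$. Without additive noise, the coefficient of $\sqrt r$ in \eqref{eq:psi} vanishes like $(1-m/n)^{3/2}$ as $m\uparrow n$. For $m=n$ and $\sigma^2\le n$, it equals $(\sigma^2/n)^{3/4}$. Neither effect is visible in \eqref{eq:xjm}.
\end{remark}

\begin{remark}[Heavy tails]
For $p=4$, the bound has the same order as for Gaussian speckle, and the confidence is still exponential. If $x_{\min}=0$, $m\le n/2$, $r\le1$ and $\kappa$ is bounded, then $p=8/3$ already gives the Gaussian order. The lower bound for the term $\kappa r^{2-4/p}$ uses speckle whose distribution varies from pixel to pixel.
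\end{remark}

\begin{remark}[Choice of the rate]
Given finitely many codebooks $\Cc_j$, $j\ge1$, with $|\Cc_j|\le2^j$, give each codeword the length $2\min\{j:\cv\in\Cc_j\}$. Then \eqref{eq:kraft} holds, and \eqref{eq:upper} achieves the best trade-off for the signal at hand. The rate needs no tuning.
\end{remark}

The example treated in \cite{ZJM}, which includes piecewise constant signals, now takes the following form. It follows from \eqref{eq:upperE} with $\delta=1/n$.

\begin{corollary}
Let $n\ge2$ and $d\ge1$. Suppose that $\Qc\subset[0,1]^n$ has codes with $r(\delta)\le\frac dn\log_2\frac1\delta+\frac dn\log_2n$. If $\sigma_z=0$, $m\le n$ and $p=4$, then for every $\xv_o\in\Qc$,
\[
\frac1n\E\|\xvh-\xv_o\|^2\le C\Big[\kappa\,\frac{d\log n}{n}+\Big(1-\frac mn\Big)^{3/2}\frac{\sqrt{nd\log n}}{m}\Big].
\]
\end{corollary}

\section{Proofs}\label{sec:proofs}

\subsection{Preliminaries}
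By rescaling, we assume $x_{\max}=\sigma_w=1$, so that $\sigma_z=\sigma$. We write
\[
a=x_{\min},\qquad\xv=\xv_o,\qquad\vv=X_o\wv,\qquad D=\rho n,\qquad\gamma=2-4/p\in(0,1].
\]
The function $\Psi$ is increasing and concave with $\Psi(0)=0$. Hence $\Psi(sr)\le s\Psi(r)$ for $s\ge1$.

If $D<n$, then $\sigma^2/\rho\le\sigma\sqrt n$, and so
\begin{equation}\label{eq:smallD}
D=|n-m|+\sigma\sqrt n\quad\text{and}\quad\nu m\le D\qquad(D<n).
\end{equation}
In all cases,
\begin{equation}\label{eq:facts}
(n-m)_+\le D,\qquad\sigma^2n\le\nu Dm,\qquad\nu n\le(1+\nu)D .
\end{equation}
The first two inequalities follow from \eqref{eq:rhonu}. The third is trivial if $D=n$, and otherwise follows from \eqref{eq:smallD} and $n/m\le1+\nu$.

In this subsection, $k$ and $m_0$ are integers with $1\le k\le n/6$ and $m_0\ge200\sqrt{nk}$. An event holds \emph{with high probability} (w.h.p.) if its probability is at least $1-Ce^{-k}$. When a random vector has the same conditional law as a function of auxiliary variables, we enlarge the probability space so that it equals that function.

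\begin{lemma}[Known facts]\label{lem:known}
\begin{enumerate}
\item[(a)] \cite[Lemma 1]{LaurentMassart} If $Y\sim\chi^2_f$, then $-2\sqrt{fk}\le Y-f\le2\sqrt{fk}+2k$ with probability at least $1-2e^{-k}$. On this event $Y\le2f+3k$. If $f\ge64k$, then also $|Y/f-1|\le4\sqrt{k/f}\le1/2$.
\item[(b)] \cite[Theorem II.13]{DS} An $l\times j$ standard Gaussian matrix with $l\ge j$ has smallest singular value at least $\sqrt l-\sqrt j-t$ with probability at least $1-e^{-t^2/2}$.
\item[(c)] \cite[Theorem 3.2.12]{Muirhead} If $G$ is a $j\times l$ standard Gaussian matrix with $l\ge j$, and $\bv\ne0$ is fixed, then $\|\bv\|^2/(\bv^T(GG^T)^{-1}\bv)\sim\chi^2_{l-j+1}$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:trim}
Let $\xi_i\ge0$ be independent with $\sum_i\E\xi_i\le B$, where $B>0$. With probability at least $1-e^{-k}$, one can delete at most $3k$ of them so that the rest sum to at most $3B$.
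\end{lemma}
\begin{proof}
Let $V=\sum_i\min\{k\xi_i/B,1\}$. Since $e^t\le1+2t$ on $[0,1]$, we have $\E e^V\le e^{2k}$. Thus $V\le3k$ with probability at least $1-e^{-k}$. On this event, delete the terms with $\xi_i\ge B/k$.
\end{proof}

A few large speckle values contaminate all the measurements. The next lemma removes them at the price of $m_0$ rows.

\begin{lemma}\label{lem:outlier}
Let $\Uc\subset[n]$ and $\|\xv_\Uc\|^2\le B$, where $B>0$. Let $\yv_0=G\vv_\Uc+\zv_0$, where $G$ is standard Gaussian with $m_0$ rows, $\zv_0\sim\Nc(0,\sigma^2I)$, and $G,\zv_0,\wv$ are independent. Let $\ov$ minimize $\|\yv_0-G\ov\|$ over the vectors with at most $3k$ nonzero entries. Then w.h.p.\ $\|\vv_\Uc-\ov\|^2\le C(B+\sigma^2)$.
\end{lemma}
\begin{proof}
Let $\ov^*$ keep the $3k$ entries of $\vv_\Uc$ that are largest in modulus. By Lemma~\ref{lem:trim}, w.h.p.\ $\|\vv_\Uc-\ov^*\|^2\le3B$. Conditioning on $\wv$ and using Lemma~\ref{lem:known}(a), we get w.h.p.\ $\|\yv_0-G\ov^*\|^2\le2m_0(3B+\sigma^2)$.

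There are at most $(en/6k)^{6k}\le e^{5\sqrt{nk}}$ supports of size at most $6k$. Apply Lemma~\ref{lem:known}(b) with $t=\sqrt{m_0}/4$ to each of them. Except with probability $e^{5\sqrt{nk}-m_0/32}\le e^{-k}$, every $6k$-sparse $\bv$ satisfies $\|G\bv\|\ge\frac12\sqrt{m_0}\|\bv\|$. Then
\[
\tfrac12\sqrt{m_0}\,\|\ov-\ov^*\|\le\|G(\ov-\ov^*)\|\le2\|\yv_0-G\ov^*\|,
\]
and the triangle inequality finishes the proof.
\end{proof}

\begin{lemma}\label{lem:pinv}
Let $G$ be an $M\times N$ standard Gaussian matrix, $P=G^\dagger G$, and let $\zv_0\sim\Nc(0,I_M)$ be independent of $G$. Then $(P,G^\dagger\zv_0)$ has the law of $(P,P\gv/\sqrt Y)$, where $P$, $\gv\sim\Nc(0,I_N)$ and $Y\sim\chi^2_{|M-N|+1}$ are independent.
\end{lemma}
\begin{proof}
Each pair consists of a projection of rank $j=\min\{M,N\}$ and a vector in its range. Each has a law that is invariant under orthogonal transformations of $\R^N$. Such a law is determined by the law of the norm of the vector. By Lemma~\ref{lem:known}(c), applied to $G$ or $G^T$, $\|G^\dagger\zv_0\|^2$ is distributed as a ratio of independent $\chi^2_j$ and $\chi^2_{|M-N|+1}$ variables. The same is true of $\|P\gv\|^2/Y$.
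\end{proof}

We now give two ways to reduce \eqref{eq:model} to a denoising problem.

\begin{definition}
Let $\Tc\subset[n]$, and let $\tau>0$ and $F\ge k$ be numbers known to the decoder. A vector $\uv\in\R^\Tc$, computed from $(A,\yv)$ and independent randomness, is a \emph{$(\tau,F)$-surrogate} of $\vv_\Tc$ if
\[
\uv=\vv_\Tc+\tau\hv+\ev,
\]
where $\hv$ is standard Gaussian and independent of $\wv$, and for each fixed $\Jc\subset\Tc$,
\begin{equation}\label{eq:surr}
\|\ev_\Jc\|^2\le Ck\tau^2(1+|\Jc|/F)\quad\text{w.h.p.}
\end{equation}
The vector $\ev$ may depend on $\wv$ and $\hv$.
\end{definition}

\begin{lemma}\label{lem:topup}
Let $\gv,\gv'$ be standard Gaussian vectors such that $\gv$, $\gv'$ and a $\sigma$-field $\Fc$ are independent. Let $\hat\zeta\ge0$ be $\Fc$-measurable, let $\zeta$ be any random variable, and let $\tau>0$ and $F\ge k$. Suppose that w.h.p.\ $\hat\zeta\le\tau$ and $|\zeta-\hat\zeta|\le C\tau\sqrt{k/F}$. Then
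\[
\zeta\gv+\sqrt{(\tau^2-\hat\zeta^2)_+}\,\gv'=\tau\hv+\ev,
\]
where $\hv$ is standard Gaussian and independent of $\Fc$, and $\ev$ satisfies \eqref{eq:surr}.
\end{lemma}
\begin{proof}
Put $\bar\zeta=\min\{\hat\zeta,\tau\}$, $\tau\hv=\bar\zeta\gv+\sqrt{\tau^2-\bar\zeta^2}\,\gv'$ and $\ev=(\zeta-\bar\zeta)\gv$. Given $\Fc$, the vector $\hv$ is standard Gaussian. By Lemma~\ref{lem:known}(a), w.h.p.\ $\|\ev_\Jc\|^2\le C\tau^2(k/F)(2|\Jc|+3k)$.
\end{proof}

The first reduction treats a set $\Uc$ of dim pixels as noise and solves for the others.

\begin{lemma}\label{lem:tall}
Partition $[n]$ into $\Tc$ and $\Uc$, where $\Uc$ may be empty, and suppose that $F=m-|\Tc|\ge2m_0$. Given $B>0$, one can compute a vector that is a $(\tau,F)$-surrogate of $\vv_\Tc$ whenever $\|\xv_\Uc\|^2\le B$, with $\tau^2=C(B+\sigma^2)/F$.
\end{lemma}
\begin{proof}
Let $Q$ be an $F\times m$ matrix with orthonormal rows, chosen as a function of $A_\Tc$, such that $QA_\Tc=0$. Given $A_\Tc$, the pair $(QA_\Uc,Q\zv)$ consists of a standard Gaussian matrix and independent $\Nc(0,\sigma^2I)$ noise. It is conditionally independent of $(A_\Tc^\dagger A_\Uc,A_\Tc^\dagger\zv)$, because $A_\Tc^\dagger Q^T=0$. Its conditional law does not depend on $A_\Tc$, so the two pairs are also unconditionally independent.

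Compute $\ov$ by Lemma~\ref{lem:outlier} from the first $m_0$ entries of $Q\yv=QA_\Uc\vv_\Uc+Q\zv$. Then w.h.p.
\[
\omega^2:=\|\vv_\Uc-\ov\|^2+\sigma^2\le C(B+\sigma^2).
\]
Let $\hat\omega^2$ be the mean square of the other $F-m_0\ge F/2$ entries of $Q(\yv-A_\Uc\ov)$. Given $(\wv,\ov)$, these entries are i.i.d.\ $\Nc(0,\omega^2)$.

Let $\Fc$ be generated by $(\wv,QA_\Uc,Q\zv)$. By the independence above and Lemma~\ref{lem:pinv},
\[
A_\Tc^\dagger(\yv-A_\Uc\ov)=\vv_\Tc+\zeta\gv,\qquad\zeta=\omega/\sqrt Y,
\]
where $\gv$, $Y\sim\chi^2_{F+1}$ and $\Fc$ are independent. Put $\hat\zeta=\hat\omega/\sqrt{F+1}$. By Lemma~\ref{lem:known}(a), w.h.p.\ both $\zeta$ and $\hat\zeta$ equal $\omega/\sqrt{F+1}$ up to a relative error $C\sqrt{k/F}$. The decoder adds $\sqrt{(\tau^2-\hat\zeta^2)_+}\,\gv'$ with a fresh $\gv'$, and Lemma~\ref{lem:topup} applies.
\end{proof}

The second reduction is a back-projection.

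\begin{lemma}\label{lem:fat}
Let $M\le m-m_0$ be an integer and $F=n-M$, and suppose that $\min\{M,F\}\ge64k$. One can compute a $(\tau,F)$-surrogate of $\vv$ with
\[
\tau^2\le C\Big(\frac FM+\frac{\sigma^2n}{MF}\Big).
\]
\end{lemma}
\begin{proof}
Compute $\ov$ from the first $m_0$ measurements by Lemma~\ref{lem:outlier}, with $\Uc=[n]$ and $B=n$. Let $G$ consist of $M$ further rows of $A$, let $\yv_1$ be the corresponding measurements, and put $\bv=G^\dagger(\yv_1-G\ov)$. By Lemma~\ref{lem:pinv},
\[
\bv=P\vv',\qquad\vv'=\vv-\ov+\sigma\gv_0/\sqrt Y .
\]
Here $P$ is a uniformly random projection of rank $M$, $\gv_0$ is standard Gaussian, $Y\sim\chi^2_{F+1}$, and $P$, $\gv_0$, $Y$, $(\wv,\ov)$ are independent. W.h.p.\ $\|\vv'\|^2\le B':=C(n+\sigma^2n/F)$.

Given $\vv'$, the law of $P\vv'$ is invariant under the orthogonal maps that fix $\vv'$. Therefore
\[
\bv=\beta\vv'+\sqrt{1-\beta}\,\|\bv\|\frac{\gv^\perp}{\|\gv^\perp\|},\qquad
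\|\bv\|^2=\beta\|\vv'\|^2,\qquad\beta=\frac{Y_1}{Y_1+Y_2}.
\]
The variables $Y_1\sim\chi^2_M$, $Y_2\sim\chi^2_F$ and $\gv\sim\Nc(0,I_n)$ are independent of each other and of $(\wv,\ov,\gv_0,Y)$. The vector $\gv^\perp$ is the component of $\gv$ orthogonal to $\vv'$, or to a fixed direction if $\vv'=0$. By Lemma~\ref{lem:known}(a), w.h.p.\ $\beta\le3M/n$ and
\begin{equation}\label{eq:beta}
\Big|\beta-\frac Mn\Big|=\frac{MF}{n(Y_1+Y_2)}\Big|\frac{Y_1}M-\frac{Y_2}F\Big|\le12\sqrt{\frac{kMF}{n^3}} .
\end{equation}
Define
\[
\tau_1^2=\frac{3FB'}{Mn},\qquad\hat\zeta=\frac{\sqrt F\,\|\bv\|}{M},\qquad
\zeta=\hat\zeta\,\sqrt{\frac{n(1-\beta)}{F}}\,\frac{\sqrt n}{\|\gv^\perp\|}.
\]
Then
\[
\frac nM\bv=\vv'+\zeta\gv+\ev_1,\qquad\ev_1=\Big(\frac{n\beta}M-1\Big)\vv'-\zeta(\gv-\gv^\perp).
\]
W.h.p.\ $\hat\zeta\le\tau_1$. By \eqref{eq:beta}, $|n(1-\beta)/F-1|\le12\sqrt{k/F}$. Since $\|\gv^\perp\|^2\sim\chi^2_{n-1}$, it follows that w.h.p.\ $|\zeta-\hat\zeta|\le C\tau_1\sqrt{k/F}$. Also by \eqref{eq:beta}, $(n\beta/M-1)^2B'\le48k\tau_1^2$. Since $\|\gv-\gv^\perp\|^2\sim\chi^2_1$, we obtain w.h.p.\ $\|\ev_1\|^2\le Ck\tau_1^2$.

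The decoder outputs $\uv=\ov+\frac nM\bv+\sqrt{(\tau_1^2-\hat\zeta^2)_+}\,\gv'$. Apply Lemma~\ref{lem:topup} with $\Fc$ generated by $(\wv,\ov,\gv_0,Y,\beta)$, and put $\tau_0=\sigma/\sqrt{F+1}$. This gives
\[
\uv=\vv+(\tau_0\gv_0+\tau_1\hv_1)+\Big(\frac\sigma{\sqrt Y}-\tau_0\Big)\gv_0+\ev_1+\ev_2,
\]
where $\hv_1$ is standard Gaussian and independent of $(\wv,\gv_0)$, and $\ev_2$ satisfies \eqref{eq:surr} with $\tau_1$. Set $\tau^2=\tau_0^2+\tau_1^2$ and $\tau\hv=\tau_0\gv_0+\tau_1\hv_1$. W.h.p.\ $|\sigma/\sqrt Y-\tau_0|\le C\tau_0\sqrt{k/F}$, so each of the last three terms satisfies \eqref{eq:surr}. Finally, $\tau^2\le C(F/M+\sigma^2/M+\sigma^2/F)$ and $1/M+1/F=n/(MF)$.
\end{proof}

The last lemma tests between $\cv,\cv'\in[0,1]^n$ from a surrogate. For a set $\Jc$ with $\Delta_\Jc=\|\cv_\Jc-\cv'_\Jc\|>0$, define
\[
s_i=c_i+c_i',\qquad\mu_i=\frac{c_i^2+c_i'^2}2,\qquad
\theta=\max\Big\{\min_{i\in\Jc}s_i^2,\ \frac{\Delta_\Jc^2}{2|\Jc|}\Big\},
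\]
\[
\lambda_i=\frac{c_i'^2-c_i^2}{s_i^2+\theta},\qquad S=\sum_{i\in\Jc}\lambda_i(c_i'^2-c_i^2),\qquad\eta=\frac{40k}S .
\]
With $\psi(t)=\max\{-1,\min\{t,1\}\}$, the test statistic is
\begin{equation}\label{eq:stat}
\Lambda(\uv)=\sum_{i\in\Jc}\psi\big(\eta\lambda_i(u_i^2-\tau^2-\mu_i)\big).
\end{equation}
It changes sign when $\cv$ and $\cv'$ are exchanged.

\begin{lemma}\label{lem:test}
Let $\uv$ be a $(\tau,F)$-surrogate of $\vv_\Tc$, let $\Jc\subset\Tc$, and suppose that $\|\xv-\cv\|\le\Delta_\Jc/15$. There is an absolute constant $C_2$ such that w.h.p.\ $\Lambda(\uv)<0$, provided that
\begin{equation}\label{eq:testcond}
\Delta_\Jc^2\ge C_2\Big[\kappa n\Big(\frac kn\Big)^\gamma+k\tau^2\Big(1+\frac{|\Jc|}F\Big)\Big(1+\frac{\tau^2}\theta\Big)\Big].
\end{equation}
\end{lemma}
\begin{proof}
All sums run over $\Jc$. We have
\[
S=\sum\lambda_i^2(s_i^2+\theta)=\sum(c_i-c_i')^2\frac{s_i^2}{s_i^2+\theta}\ge\frac{\Delta_\Jc^2}2 .
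\]
Indeed, if $\theta=\min_is_i^2$, then every fraction is at least $1/2$. Otherwise $(c_i-c_i')^2\le s_i^2$ gives $\Delta_\Jc^2-S\le\theta|\Jc|=\Delta_\Jc^2/2$. Hence $\|\xv-\cv\|\le\sqrt S/10$. Since $|\lambda_i|\le1$, $c_i\le s_i$ and $\mu_i\le s_i$,
\begin{equation}\label{eq:sums}
\sum\lambda_i^2c_i^2\le S,\qquad\sum\lambda_i^2x_i^2\le2S,\qquad\sum\lambda_i^2\mu_i^2\le S,\qquad\sum\lambda_i^2\le S/\theta .
\end{equation}

First consider $\bar u_i=x_iw_i+\tau h_i$. The variables $Z_i=\lambda_i(\bar u_i^2-\tau^2-\mu_i)$ are independent, and
\[
\sum\E Z_i=-\frac S2+\sum\lambda_i(x_i^2-c_i^2)\le-\frac S2+2\sqrt S\,\|\xv-\cv\|+\|\xv-\cv\|^2\le-\frac S4 .
\]
Let $\phi(t)=\min\{|t|,t^2\}$. Checking the ranges $t<-1$, $|t|\le1$ and $t>1$ shows that $e^{\psi(t)}\le1+t+\phi(t)$. Therefore
\[
\E e^{\Lambda(\bar\uv)}\le\exp\Big(-10k+\sum\E\phi(\eta Z_i)\Big).
\]
For $t,t'\ge0$ we have $\phi(t+t')\le\phi(2t)+\phi(2t')\le(2t)^{p/2}+4t'^2$. Also
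\[
|Z_i|\le2|\lambda_ix_i|w_i^2+|\lambda_i|(2\tau^2h_i^2+\tau^2+\mu_i).
\]
H\"older's inequality and \eqref{eq:sums} give $\sum|\lambda_ix_i|^{p/2}\le n^{1-p/4}(2S)^{p/4}$. Consequently,
\[
\sum\E\phi(\eta Z_i)\le Ck\Big(\frac{\kappa n(k/n)^\gamma}{S}\Big)^{p/4}+\frac{Ck^2}{S}\Big(\frac{\tau^4}\theta+1\Big).
\]
Since $p/4\ge1/2$ and $k\le\kappa n(k/n)^\gamma$, this is at most $k$ when $C_2$ is large. By Markov's inequality, $\Lambda(\bar\uv)\le-8k$ with probability at least $1-e^{-k}$.

It remains to account for $\ev$. By \eqref{eq:sums}, $\sum\E\lambda_i^2\bar u_i^2\le2S(1+\tau^2/\theta)$. By Lemma~\ref{lem:trim}, w.h.p.\ the terms $\lambda_i^2\bar u_i^2$ sum to at most $6S(1+\tau^2/\theta)$ after at most $3k$ indices are deleted. Each deleted index contributes at most $2$ to $|\Lambda(\uv)-\Lambda(\bar\uv)|$. On the other indices we use that $\psi$ is $1$-Lipschitz, together with the Cauchy--Schwarz inequality. Thus
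\[
|\Lambda(\uv)-\Lambda(\bar\uv)|\le6k+\frac{40k}S\Big(2\|\ev_\Jc\|\sqrt{6S(1+\tau^2/\theta)}+\|\ev_\Jc\|^2\Big).
\]
By \eqref{eq:surr} and \eqref{eq:testcond}, the right side is w.h.p.\ at most $7k$ when $C_2$ is large. Hence $\Lambda(\uv)\le-k$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:pair}}\label{ssec:pair}
Let $C_1\ge200$ be an absolute constant, to be fixed at the end, and let $C_0=(400C_1)^2$. The constants $C$ below do not depend on $C_1$. Put $\Delta=\|\cv-\cv'\|$ and $m_0=\lceil C_1\sqrt{nk}\rceil$. The sets and the surrogate that we construct depend only on the unordered pair $\{\cv,\cv'\}$. The test selects $\cv$ if $\Lambda(\uv)<0$ and $\cv'$ if $\Lambda(\uv)>0$, with a tie broken arbitrarily. By symmetry we may assume that $\|\xv-\cv\|\le\Delta/30$.

\emph{Step 1: consequences of the separation.}
Since $\Delta^2\le n$, \eqref{eq:sep} gives $\Psi(k/n)\le1/C_0$. It follows that $k\le n/C_0$ and $\Delta^2\ge C_0k$. Moreover, $nk/m^2\le4/C_0$. For $m>n/2$ this is immediate. For $m\le n/2$ it follows from the second term of $\Psi$, because then $\rho\ge1/2$ and $\nu\ge n/(2m)$. Hence
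\begin{equation}\label{eq:m0}
m_0\le\min\{m,n\}/100 .
\end{equation}
We also have
\begin{equation}\label{eq:knu}
k(1+\nu)\le3n\Psi(k/n)\le3\Delta^2/C_0 .
\end{equation}
This is clear if $\nu\le1$. If $\nu>1$, then $D\ge n/2\ge k$ by \eqref{eq:facts}, so $k\nu\le\min\{\nu\sqrt{Dk},\alpha^2\nu^2k\}$.

\emph{Step 2: the noise level of the pair.}
Let
\[
H=\lfloor D/2\rfloor+2m_0,\qquad B=\nu D+\Delta^2,\qquad\Dc_j=\{i\in[n]:\ s_i^2\le B/j\}.
\]
Let $N$ be the smallest integer $j\ge16H$ with $|\Dc_j|\le j$, and put $L=B/N$. By \eqref{eq:m0}, $H\le0.52n$. Thus
\begin{equation}\label{eq:N}
\max\{8(D+1),\,C_1\sqrt{nk}\}\le N\le\max\{n,16H\}\le9n .
\end{equation}
We claim that there are a set $\Tc$ and a $(\tau,F)$-surrogate of $\vv_\Tc$ with
\begin{equation}\label{eq:claim}
\|\cv_\Tc-\cv'_\Tc\|^2\ge\Delta^2/2,\qquad\tau^2\le CL,\qquad F\ge N/16 .
\end{equation}

\emph{Case I: $N>16H$.} By minimality, $\Dc_{N-1}$ has at least $N$ elements. So $N\le n$ and $D<n$, which gives $|m-n|\le D$ and $m\le2n$. Choose $N$ elements of $\Dc_{N-1}$. Let $\Uc$ consist of the $\lfloor N/2\rfloor$ among them with the smallest $|c_i-c_i'|$, and let $\Tc=[n]\setminus\Uc$. Then $\Tc$ carries at least half of $\Delta^2$, and
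\[
F=m-|\Tc|\ge N/2-1-D\ge N/4\ge2m_0 .
\]
Further, $\|\cv_\Uc\|^2\le\lfloor N/2\rfloor B/(N-1)\le B$, so $\|\xv_\Uc\|^2\le(\sqrt B+\Delta/30)^2\le4B$. By \eqref{eq:facts}, $\sigma^2\le2\nu D\le2B$. Lemma~\ref{lem:tall}, with the bound $4B$, gives \eqref{eq:claim}.

\emph{Case II: $N=16H$ and $m\ge n+H$.} Use Lemma~\ref{lem:tall} with $\Tc=[n]$ and the bound $B$. Here $F=m-n\ge H$. By \eqref{eq:facts},
\[
\frac{\sigma^2}F\le\nu D\Big(\frac1n+\frac1F\Big)\le\frac{2B}H ,
\]
and \eqref{eq:claim} follows.

\emph{Case III: $N=16H$ and $m<n+H$.} Take $\Tc=[n]$ and use Lemma~\ref{lem:fat} with $M=\min\{m-m_0,n-H\}$. Since $m\le2n$, \eqref{eq:m0} gives $M\ge m/5\ge64k$. Also $F=\max\{n-m+m_0,H\}$ lies in $[H,3H]$. By \eqref{eq:facts},
\[
\tau^2\le\frac CH\Big(\frac{H^2}m+\nu D\Big).
\]
It suffices to show that $H^2/m\le16B$.

If $D<8m_0$, then $H\le6m_0$, and $m>n/2$ by \eqref{eq:smallD} and \eqref{eq:m0}. So $H^2/m\le288C_1^2k\le\Delta^2$.

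If $D\ge8m_0$, then $m-n<H\le3D/4$. Since $D\le|n-m|+\sigma\sqrt n$, either $n-m\ge3D/4$ or $\sigma\sqrt n\ge D/4$. In both cases $\nu m\ge D/16$, so $H^2/m\le D^2/m\le16\nu D$. This proves the claim.

\emph{Step 3: the test.}
Let $\Jc$ be whichever of $\Tc\cap\Dc_N$ and $\Tc\setminus\Dc_N$ has the larger $\Delta_\Jc$. Then $\Delta_\Jc\ge\Delta/2$, so $\|\xv-\cv\|\le\Delta_\Jc/15$. Use the statistic \eqref{eq:stat} on $\Jc$. By \eqref{eq:sep} and \eqref{eq:claim}, the bracket in \eqref{eq:testcond} is at most $\Delta^2/C_0+C\Gamma$, where
\[
\Gamma=kL\Big(1+\frac{|\Jc|}N\Big)\Big(1+\frac L\theta\Big).
\]
We show that $\Gamma\le C\Delta^2/C_1$. By \eqref{eq:facts}, \eqref{eq:knu} and \eqref{eq:N},
\begin{equation}\label{eq:kL}
kL\Big(1+\frac nN\Big)\le\frac{10kn(\nu D+\Delta^2)}{N^2}\le10k(1+\nu)+\frac{10\Delta^2}{C_1^2}\le\frac{C\Delta^2}{C_1}.
\end{equation}
If $\Jc=\Tc\setminus\Dc_N$, then $\theta\ge L$, and \eqref{eq:kL} bounds $\Gamma$.

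If $\Jc=\Tc\cap\Dc_N$, then $|\Jc|\le N$. Hence $\Gamma\le2kL+2kL^2/\theta$ and $\theta\ge\max\{a^2,\Delta^2/(8N)\}$. The term $kL$ is bounded by \eqref{eq:kL}. Since $N\ge D$,
\[
\frac{kL^2}\theta\le\frac{2k\nu^2D^2}{N^2\theta}+\frac{2k\Delta^4}{N^2\theta}
\le2\min\Big\{\frac{8\nu^2Dk}{\Delta^2},\ \alpha^2\nu^2k\Big\}+\frac{16k\Delta^2}N .
\]
By \eqref{eq:sep}, either $\nu^2Dk\le\Delta^4/C_0^2$ or $\alpha^2\nu^2k\le\Delta^2/C_0$. Also $k/N\le1/C_1$. So again $\Gamma\le C\Delta^2/C_1$.

For a large enough absolute constant $C_1$, condition \eqref{eq:testcond} holds. By Lemma~\ref{lem:test}, the test selects $\cv$ with probability at least $1-Ce^{-k}$.\hfill$\square$

\subsection{Proof of Theorem \ref{thm:upper}}
Let $\cv$ attain the minimum in \eqref{eq:upper}, and put
\[
k_0=\lceil4\ell(\cv)+2t\rceil,\qquad R_0^2=\max\{900\|\xv-\cv\|^2,\ C_0n\Psi(k_0/n)\}.
\]
Consider a codeword $\cv'$ with $\|\cv-\cv'\|\ge R_0$. Then $k=k(\cv,\cv')\ge k_0$.

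If the pair is not tested, then $2\ell(\cv')>k-2\ell(\cv)\ge2\ell(\cv)$, so $\cv$ wins. If it is tested, then $k\ge2\ell(\cv')$ and $k\ge2t$, so $k\ge\ell(\cv')+t$. By Proposition~\ref{prop:pair}, $\cv'$ then wins with probability at most $Ce^{-t}2^{-\ell(\cv')}$. A union bound and \eqref{eq:kraft} give $R(\cv)\le R_0$ with probability at least $1-Ce^{-t}$.

If $\xvh\ne\cv$, one of the two beats the other. Hence
\[
\|\xvh-\cv\|\le\max\{R(\xvh),R(\cv)\}=R(\cv)\le R_0 .
\]
Since $k_0\le5(\ell(\cv)+t)$, we have $\Psi(k_0/n)\le5\Psi((\ell(\cv)+t)/n)$, and \eqref{eq:upper} follows.

The decoder does not depend on $t$, and $\Psi(r+t/n)\le(1+t)\Psi(r)$ for $r\ge1/n$. Integrating the tail bound gives \eqref{eq:upperE}.\hfill$\square$

\subsection{Proof of Theorem \ref{thm:minimax}}
The upper bound follows from \eqref{eq:upperE} and the fact that $\xvh$ lies in $[a,1]^n$. For the lower bound, let $K=\min\{\lfloor nr\rfloor,n\}$, and let $\Psi_1$ and $\Psi_2$ be the two terms of $\Psi(K/n)$. Note that $\Psi_1\ge K/n$. Either $\Psi(K/n)\ge\Psi(r)/2$ or $\Psi_1\ge1$. It therefore suffices to prove that $\mathfrak M\ge c\min\{(1-a)^2,T\}$ for each $T\in\{\Psi_1,\delta,\Psi_2\}$.

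We use Assouad's argument in the following form. Take $K$ disjoint blocks of $q$ pixels. On each block choose between two patterns that differ by $g$ in every pixel, and fix the remaining pixels. The resulting class has $2^K$ elements and is its own codebook. Suppose that changing one block changes the law of $(A,\yv)$ by at most $1/2$ in total variation. Then
\begin{equation}\label{eq:assouad}
\mathfrak M\ge\frac{Kqg^2}{8n}.
\end{equation}
Indeed, the squared distances from any estimate to the two patterns of a block sum to at least $qg^2/2$. Integrating against the minimum of the two densities shows that the two risks on that block sum to at least $qg^2/4$. Averaging over the class and summing over the blocks gives \eqref{eq:assouad}.

We also use the identity
\begin{equation}\label{eq:kl}
\mathrm{KL}(P_1\|P_2)+\mathrm{KL}(P_2\|P_1)=\tfrac12\Tr\big(\Sigma_1^{-1}(\Sigma_1-\Sigma_2)\Sigma_2^{-1}(\Sigma_1-\Sigma_2)\big),\qquad P_j=\Nc(0,\Sigma_j).
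\end{equation}
By Pinsker's inequality, a divergence of at most $1/2$ implies a total variation of at most $1/2$.

\emph{The term $\Psi_1$.}
Let $q=\lfloor n/K\rfloor\ge n/(2K)$. The two patterns are the constants $1$ and $\sqrt{1-\epsilon}$, where $\epsilon\le1-a^2$, so that $g\ge\epsilon/2$. The remaining pixels equal $1$. The data are a randomized function of $\vv$, so it is enough to bound the total variation between the laws of $\vv$.

For Gaussian speckle, take $\epsilon=\min\{1-a^2,1/(2\sqrt q)\}$. By \eqref{eq:kl}, the divergence is at most $q\epsilon^2\le1/4$. Then \eqref{eq:assouad} gives
\begin{equation}\label{eq:gausslow}
\mathfrak M\ge c\min\{(1-a)^2,K/n\}.
\end{equation}

For the class \eqref{eq:moments}, put $\pi=1/(2q)$ and $\epsilon=\min\{1-a^2,(\sqrt\kappa-1)\pi^{1-2/p}\}$. On pixels of value $\sqrt{1-\epsilon}$, let $w_i$ be a random sign. On pixels of value $1$, let $w_i$ be a random sign times $\sqrt{1-\epsilon+\epsilon\xi_i/\pi}$, where $\xi_i$ is an independent Bernoulli$(\pi)$ variable. Then $\E w_i^2=1$, and Minkowski's inequality gives
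\[
(\E|w_i|^p)^{2/p}\le1+\epsilon\pi^{2/p-1}\le\sqrt\kappa .
\]
The two versions of $v_i$ coincide unless $\xi_i=1$. So the total variation is at most $q\pi=1/2$. Since $\kappa\ge3$ and $\pi\ge K/(2n)$, \eqref{eq:assouad} gives $\mathfrak M\ge c\min\{(1-a)^2,\Psi_1\}$.

The rest of the proof uses Gaussian speckle, which satisfies \eqref{eq:moments} because $\kappa\ge3$.

\emph{The term $\delta$.}
Assume $\delta>0$ and let $a'=\max\{a,1-\sqrt\delta\}$. The class $[a',1]^n$ has distortion at most $\delta$ with the single codeword $\one$. The construction behind \eqref{eq:gausslow}, with $a'$ in place of $a$ and with $n$ blocks, lies in this class. Hence $\mathfrak M\ge c(1-a')^2=c\min\{(1-a)^2,\delta\}$.

\emph{The term $\Psi_2$.}
We may assume $\nu>0$. We first show that
\begin{equation}\label{eq:darklow}
\mathfrak M\ge c\min\{\rho(1-a)^2,\Psi_2\}\qquad\text{if }D\ge48K .
\end{equation}
Let $q=2\lfloor D/(12K)\rfloor$, so that $D/12\le Kq\le D/6$. Let $\epsilon=\min\{1-a^2,\nu/(100\sqrt q)\}$. Split each block into two halves. One half has value $a$ and the other has value $\sqrt{a^2+\epsilon}$, and the two patterns exchange the halves. The set $\Tc$ of the other $n-Kq$ pixels has value $1$.

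Given $A$, every signal in this class gives $\yv$ a covariance that dominates $\Sigma_0=\sigma^2I_m+A_\Tc A_\Tc^T$. We claim that $\Sigma_0$ is almost surely invertible and that
\begin{equation}\label{eq:trace}
V:=\big(\E(\Tr\Sigma_0^{-1})^2\big)^{1/2}\le44/\nu .
\end{equation}
Let $G$ be an $m\times l$ standard Gaussian matrix with $f=l-m+1\ge8$. By Lemma~\ref{lem:known}(c), each diagonal entry of $(GG^T)^{-1}$ has second moment $1/((f-2)(f-4))\le4/f^2$. Hence
\begin{equation}\label{eq:wishart}
\big(\E(\Tr(GG^T)^{-1})^2\big)^{1/2}\le2m/f .
\end{equation}
There are three cases.
\begin{enumerate}
\item Suppose that $(n-m)_+\ge\sigma^2/\rho$. Then $n>m$ and $\nu\le2(n-m)/m$. Also $D\le(n-m)+\sqrt{(n-m)D}$, which implies $D\le3(n-m)$. For $G=A_\Tc$ we get $f\ge(n-m)/2\ge8$. So $V\le4m/(n-m)\le8/\nu$.
\item Suppose that $(n-m)_+<\sigma^2/\rho$ and $\rho\ge1/2$. Then $\nu\le2\sigma^2/(\rho m)$, and $V\le m/\sigma^2\le4/\nu$.
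\item Suppose that $(n-m)_+<\sigma^2/\rho$ and $\rho<1/2$. Again $\nu\le2\sigma^2/(\rho m)$, and \eqref{eq:smallD} gives $n/2<m<2n$ and $\sigma^2n\le D^2$. Form $G$ by appending $j=\lceil2D\rceil\le3D$ independent Gaussian columns to $A_\Tc$. Then $f\ge D/2\ge8$. The matrix $\Sigma_0^{-1}-(\sigma^2I+GG^T)^{-1}$ is positive semidefinite, with rank at most $j$ and norm at most $\sigma^{-2}$. By \eqref{eq:wishart},
\[
V\le\frac{3D}{\sigma^2}+\frac{8n}D\le\frac{11D}{\sigma^2}\le\frac{22\rho m}{\sigma^2}\le\frac{44}\nu .
\]
\end{enumerate}
This proves \eqref{eq:trace}.

Let $\av_i$ denote the columns of $A$. The two halves of a block have equal size, so changing that block changes the covariance by
\[
\Xi=\epsilon\sum_{i\in\text{block}}\pm\,\av_i\av_i^T=\epsilon\sum_{i\in\text{block}}\pm(\av_i\av_i^T-I_m).
\]
The summands on the right are centered, independent, and independent of $\Sigma_0$. The trace in \eqref{eq:kl} can only increase when both inverses are replaced by $\Sigma_0^{-1}$. Averaging over $A$, the divergence between the two laws of $(A,\yv)$ is at most
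\[
\tfrac12\E\Tr\big((\Sigma_0^{-1}\Xi)^2\big)=\tfrac12\epsilon^2q\,\E\big[(\Tr\Sigma_0^{-1})^2+\Tr\Sigma_0^{-2}\big]\le\epsilon^2qV^2\le\tfrac12 .
\]
The patterns differ by $g=\sqrt{a^2+\epsilon}-a$. If $\epsilon=1-a^2$, then $g=1-a$. Otherwise $\epsilon\ge c\nu\sqrt{K/D}$, and
\[
g^2\ge\frac{\epsilon^2}{4(a^2+\epsilon)}\ge\frac18\min\{\epsilon,\alpha^2\epsilon^2\}\ge\frac{c\Psi_2}\rho .
\]
Since $Kq/n\ge\rho/12$, \eqref{eq:assouad} gives \eqref{eq:darklow}.

It remains to remove the factor $\rho$ and the condition $D\ge48K$ from \eqref{eq:darklow}.

Suppose that $\rho\ge1/2$. If $D\ge48K$, then \eqref{eq:darklow} is the desired bound. If $D<48K$, then $K/n\ge1/96$, and \eqref{eq:gausslow} gives $\mathfrak M\ge c(1-a)^2$.

Suppose that $\rho<1/2$. Then $m>n/2$ and $\nu\le1$ by \eqref{eq:smallD}. If $D<48K$ or $a\ge1/2$, then $\Psi_2\le7K/n$, and \eqref{eq:gausslow} suffices. Otherwise $\rho(1-a)^2\ge\rho/4\ge\Psi_2/4$, and \eqref{eq:darklow} gives $\mathfrak M\ge c\Psi_2$.\hfill$\square$

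\section{Conclusions}\label{sec:conc}
We have determined, up to absolute constants, the worst-case error of compression-based recovery from a single speckled look through a Gaussian matrix. Neither a positive lower bound on the pixels nor Gaussian speckle is needed. Dark pixels turn the linear dependence on the rate into a square root, and heavy tails affect only the term $\kappa r^{2-4/p}$. We do not know whether an efficient algorithm attains the same bound, and we have not treated several looks or structured measurement matrices.

\end{document}
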